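# Optimal Online Learning for Demand Response under Consumer Fatigue

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A demand response aggregator has to learn which consumers respond well, while every request wears a consumer out. Kalathil and Rajagopal modeled this as a bandit problem whose optimal schedule selects consumers in proportion to their unknown mean reductions. We give an index algorithm for this problem that has no tuning parameter and does not use the horizon. Its share regret and cost regret are both minimax optimal up to universal constants, with no dependence on the smallest mean. On a fixed instance its cost regret is O(1/T), with the best possible leading constant. The results extend to selecting several consumers at a time.**

## I. Introduction

Demand response programs meet peaks in electricity demand by asking consumers to curtail their load. The aggregator running such a program can find out how much a consumer will curtail only by calling on that consumer. Frequent calls cause fatigue, so the calls have to be spread over the population even after the responses are known.

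Kalathil and Rajagopal [1] proposed a model of this problem. There are $N$ consumers with unknown mean reductions $\mu_i$, and the $n$th call to a consumer is discounted by $1/n$. They measure a schedule by its distance from the optimal allocation (the share regret $R_S$) and by the savings it loses (the cost regret $R_C$). Let $S=\sum_i\mu_i$. With one call in each of $T$ rounds, their main theorem gives

$$R_S=O\left(N\sqrt{\frac{T\log T}{S\mu_{\min}}}\right),\qquad R_C=O\left(N\sqrt{\frac{S\log T}{T\mu_{\min}}}\right).$$

The factor $\sqrt S$ in the second bound appears in their proof and is absorbed into a constant in their statement. They study learning with $K>1$ calls per round only by simulation.

In this paper we determine the optimal order of both regrets, for all instances in which proportional sharing is feasible. For $K=1$ this is every instance. Put $\rho=N/\sqrt{SKT}$. The minimax share regret and cost regret are of order

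$$KT\min\{1,\rho\}\qquad\text{and}\qquad S\log\bigl(1+\min\{\rho,N/K\}\bigr),$$

where the lower bounds assume $K\le N/2$ and $S\le N/4$. For $K=1$ this removes the factor $\sqrt{\log T/\mu_{\min}}$ from both bounds of [1]. The same algorithm has cost regret $O(1/T)$ on every fixed instance and for every $K$. When $K\mu_i<S$ for all $i$, we also compute the leading constants of both regrets and show that they are locally optimal.

*Related work:* The best earlier rate that we know for the cost regret is due to Berthet and Perchet [2]. For $K=1$ the objective of [1] is their Cobb–Douglas example. Their upper-confidence Frank–Wolfe method, after an initial sampling phase, has error $O(\log^2T/T)$, with constants that grow as the smallest optimal share shrinks. Their lower bound of order $1/T$ uses quadratic objectives. For the present objective we remove both logarithms and prove matching lower bounds.

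Wang et al. [3] select arms in proportion to an unknown merit, and Chen et al. [4] allow multiple plays. They bound a per-round analogue of the share regret, assuming a lower bound on the merits. Sampling in proportion to unknown variances is studied in [5], [6], with lower bounds in [7]. The upper bounds in these works contain logarithmic factors. Bandits with a general known trend [8] or an unknown decay [9] have regret bounds that grow with $T$.

Tracking an unknown allocation is also a classical problem in clinical trials. Hu, Rosenberger and Zhang [10] gave a Cramér–Rao bound on the asymptotic variance of the allocation. It is attained in [11] for two treatments and in [12], [13] for several. These are limit theorems at a fixed instance. For $K=1$, the Gaussian limit in Section IV-B is the efficient limit of that literature. What we add there is convergence of the expected regrets, also for $K>1$, under a rule that is minimax optimal at every horizon.

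We borrow two proof ideas. Working with the running minimum of an index goes back to proofs of the Gittins index theorem, such as Weber's [14]. Lemma 3 uses a good-$\lambda$ argument in the manner of Burkholder and Gundy [15], in a setting close to cup games [16], [17].

## II. Preliminaries and Problem Formulation

In each of $T$ rounds the aggregator selects $K$ distinct consumers, where $1\le K<N\le KT$. The $n$th selection of consumer $i$ reveals a reduction $d_{i,n}\in[0,1]$ and earns $d_{i,n}/n$. The reductions are independent. Those of consumer $i$ have a common law with mean $\mu_i>0$ and variance $\sigma_i^2$. An *instance* is a choice of these $N$ laws.

Let $n_i(t)$ be the number of selections of $i$ in rounds $1,\dots,t$, and let $t_i=n_i(T)$. Write

$$X_i(n)=\sum_{m=1}^n d_{i,m},\qquad M_i(n)=X_i(n)-\mu_in.$$

The letters $c,C$ denote positive universal constants, and $C_r$ depends only on $r$. Their values may change from line to line. We write $\|\cdot\|_r$ for the $L^r$ norm and $y^\pm=\max\{\pm y,0\}$.

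## III. Scheduling with Complete Information

As in [1], the benchmark replaces the sum of the discounts by an integral:

$$J^*=\max\Bigl\{J=\sum_i\mu_i\log t_i\ :\ \sum_it_i=KT,\ \ 0\le t_i\le T\Bigr\}.\tag{1}$$

Let $\gamma$ be the unique solution of $\sum_i\min\{1,\gamma\mu_i\}=K$. Put $p_i=\min\{1,\gamma\mu_i\}$ and $u=\gamma T$. By the KKT conditions, the solution of (1) is $t_i^*=p_iT$.

We call consumer $i$ *saturated* if $\gamma\mu_i>1$. An instance is *proportional* if it has no saturated consumer, or equivalently if $K\mu_i\le S$ for all $i$. For a proportional instance,

$$u=\frac{KT}{S}\ge1,\qquad p_i=\frac{K\mu_i}{S},\qquad t_i^*=\mu_iu,\qquad \rho=\frac{N\sqrt u}{KT}=\frac{N}{S\sqrt u}.\tag{2}$$

The next proposition expresses the lost savings through the allocation errors $x_i=t_i-t_i^*$. Define

$$\phi_i=x_i-t_i^*\log(t_i/t_i^*),\qquad h_i(y)=\min\{y,\,y^2/t_i^*\}\quad(y\ge0).$$

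Since $h_i$ is increasing and $h_i(2y)\le4h_i(y)$, we have $h_i(y+y')\le4h_i(y)+4h_i(y')$.

**Proposition 1.** *Every feasible allocation satisfies*

$$J^*-J=\sum_i\frac{\mu_i}{t_i^*}\phi_i+\sum_{i\text{ saturated}}\Bigl(\frac{\mu_i}T-\frac1u\Bigr)(T-t_i).\tag{3}$$

*For a proportional instance this equals $u^{-1}\sum_i\phi_i$. Moreover,*

$$\frac{h_i(|x_i|)}4\le\frac{x_i^2}{2(t_i^*+|x_i|)}\le\phi_i\le\max\Bigl\{1,\frac{t_i^*}{t_i}\Bigr\}h_i(|x_i|).\tag{4}$$

*Proof.* We have $J^*-J=\sum_i(\mu_i/t_i^*)(\phi_i-x_i)$. Add $\sum_ix_i/u=0$ and use $\mu_i/t_i^*=1/u$ for unsaturated $i$. This gives (3).

For (4), write $\phi_i=\int_0^{|x_i|}y\,dy/(t_i^*\pm y)$, with the sign of $x_i$. The denominator is at most $t_i^*+|x_i|$, which gives the lower bounds. The integrand is at most $\min\{1,y/t_i^*\}$ if $x_i\ge0$. If $x_i<0$, it is at most $y/t_i$, and $h_i(|x_i|)=x_i^2/t_i^*$. □

## IV. Learning Algorithm

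The share regret and cost regret of [1] are

$$R_S(T)=\mathbb E\sum_i|t_i-t_i^*|,\qquad R_C(T)=\mathbb E[J^*-J].$$

After $n$ selections, we give consumer $i$ the index

$$g_i(n)=\min_{1\le m\le n}\frac{1+X_i(m)}{m^2},\qquad g_i(0)=\infty.$$

The $m$th term is the discount $1/m$ times the sample mean plus a bonus $1/m$. This bonus is much smaller than the confidence term $\sqrt{\log T/m}$ used in [1]. It is enough because the other indices keep falling, so an underestimated consumer is eventually selected again.

**Algorithm 1** Add-One Index Algorithm

1. Set $n_i\leftarrow0$, $X_i\leftarrow0$ and $g_i\leftarrow\infty$ for all $i$.
2. Select $K$ consumers with the largest $g_i$, breaking ties arbitrarily.
3. For each selected $i$, observe its reduction $d$. Set $n_i\leftarrow n_i+1$, $X_i\leftarrow X_i+d$ and $g_i\leftarrow\min\{g_i,(1+X_i)/n_i^2\}$.
4. Return to step 2.

### A. Regret at Every Horizon

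**Theorem 1.** *On every proportional instance, Algorithm 1 satisfies*

$$R_S(T)\le C\,KT\min\{1,\rho\},\tag{5}$$

$$R_C(T)\le C\,S\log\bigl(1+\min\{\rho,N/K\}\bigr),\tag{6}$$

$$R_C(T)\le CH,\quad\text{where } H=\sum_{i=1}^N\min\Bigl\{\frac{S}{KT\mu_i},\sqrt{\frac S{KT}}\Bigr\}.\tag{7}$$

The proof compares the schedule with stopping times that depend on one consumer only. For $v\ge0$ let

$$\tau_i(v)=\min\{n\ge0:\ n^2\ge v(1+X_i(n))\}.$$

Then $\sqrt v\le\tau_i(v)<\infty$. For $v>0$, we have $n<\tau_i(v)$ if and only if $g_i(n)>1/v$. Define also

$$D_i(v)=\sup_{0\le w\le v}|\tau_i(w)-\mu_iw|,\qquad D(v)=\sum_iD_i(v),\qquad Z_i=\sup_{n\ge1}\frac{\mu_in}{1+X_i(n)}.$$

The first two lemmas hold for every instance. The first shows that $\tau_i(v)$ is within $O(\sqrt v)$ of $\mu_iv$, however small $\mu_i$ is.

**Lemma 1.** *(i) $\mathbb P(Z_i>z)\le e^{1-z}$ for $z>1$, and $\tau_i(v)\ge\mu_iv/Z_i$ for all $v$.*

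*(ii) $\|D_i(v)\|_r\le C_r\sqrt v$ for all $v\ge1$ and $r\ge1$.*

*Proof.* Drop the subscript $i$. Let $\psi(\theta)=e^\theta-1-\theta$, so that $\psi(\theta)\le\theta^2$ for $\theta\le1$. By convexity, a reduction $d$ satisfies $\mathbb Ee^{\theta d}\le1+\mu(e^\theta-1)\le\exp(\mu(e^\theta-1))$. Hence $\exp(\theta M(n)-\psi(\theta)\mu n)$ is a supermartingale for every real $\theta$. Ville's inequality gives

$$\mathbb P\bigl(\exists n:\ \theta M(n)-\psi(\theta)\mu n\ge a\bigr)\le e^{-a}.\tag{8}$$

(i) Take $a=z-1$ and $\theta=-a$. Since $1-e^{-a}\ge a/z$,

$$\theta M(n)-\psi(\theta)\mu n=(1-e^{-a})\mu n-aX(n)\ge a\bigl(\mu n/z-X(n)\bigr).$$

If $Z>z$, the right side exceeds $a$ for some $n$, and (8) applies. For $v>0$ and $n=\tau(v)$ we have $n^2\ge v(1+X(n))\ge v\mu n/Z$, which is the second claim.

(ii) Let $0<w\le v$. Suppose first that $n=\tau(w)<\mu w$. Since $w\le n^2/(1+X(n))$,

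$$\mu w-n\le\frac{n}{1+X(n)}\bigl(-M(n)-1\bigr)\le\frac{ZY}{\mu},\qquad Y=\max_{0\le m\le\mu v}(-M(m)).$$

Taking $\theta=-1/(\mu\sqrt v)$ in (8) gives $\mathbb P(Y\ge y\mu\sqrt v)\le e^{1-y}$. By (i) and the Cauchy–Schwarz inequality, $\|ZY/\mu\|_r\le C_r\sqrt v$.

Suppose next that $n=\tau(w)-1>\mu w+y$, where $y>0$. Then $n^2<w(1+X(n))$ and $n/w>\mu+y/v$. Therefore

$$1+M(n)>\frac{n(n-\mu w)}{w}>\frac{ny}w\ge\frac{ny}{2v}+\frac{y(\mu v+y)}{2v}.$$

Take $\theta=y/(2(\mu v+y))\le1/2$. Then $\psi(\theta)\mu\le\theta y/(2v)$, and so

$$\theta M(n)-\psi(\theta)\mu n\ge\frac{y^2}{4v}-\frac12.$$

This $\theta$ does not depend on $w$. By (8), $\sup_{w\le v}(\tau(w)-1-\mu w)$ exceeds $y$ with probability at most $e^{1/2-y^2/(4v)}$. As $v\ge1$, the two cases together prove (ii). □

**Lemma 2.** *For every round $t$ and every $v\ge0$, at least one of the following holds.*

*(A) $n_i(t)\le\tau_i(v)$ for all $i$.*

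*(B) $n_i(t)\ge\tau_i(v)$ for every $i$ not selected in round $t$.*

*Proof.* Suppose (B) fails. Then $v>0$, and some unselected consumer has index above $1/v$ at the start of round $t$. So do the $K$ selected consumers. Indices never increase, so at least $K$ indices exceeded $1/v$ at the start of every round up to $t$. Thus a consumer $i$ was selected only when its count was below $\tau_i(v)$. This gives (A). □

For the rest of this subsection the instance is proportional. Put $x_i(t)=n_i(t)-p_it$, so that $\sum_ix_i(t)=0$ and $x_i(T)=x_i$. Abbreviate $D_i=D_i(2u)$ and $D=D(2u)$. The next lemma holds on every sample path.

**Lemma 3.** *(i) For $t\le T$, we have $x_i(t)\ge-D_i-p_iD/K$, and hence $\sum_i|x_i(t)|\le4D$.*

*(ii) $\sum_ih_i(x_i^+)\le C\sum_ih_i(D_i)$.*

*Proof.* For $1\le t\le T$ and $z\le T$, at least one of the following holds:

- $(A_z)$: $x_i(t)\le p_iz+D_i$ for all $i$.
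- $(B_z)$: $x_i(t)\ge p_iz-D_i$ for every $i$ not selected in round $t$.

For $z\ge-t$ this follows from Lemma 2 with $v=K(t+z)/S\le2u$. For $z<-t$, $(B_z)$ holds because $x_i(t)\ge-p_it$. A selection changes $x_i$ by $1-p_i\ge0$. So if $(B_z)$ holds in rounds $s+1,\dots,t$, then

$$x_i(t)\ge\min\{x_i(s),\ p_iz-D_i\}\quad\text{for all }i.\tag{9}$$

(i) If $z<-D/K$, summing over $i$ shows that $(A_z)$ never holds. Apply (9) with $s=0$ and let $z\uparrow-D/K$. The second claim follows from $\sum_i|x_i(t)|=2\sum_ix_i(t)^-$.

(ii) For $0\le z\le T$ let

$$G(z)=\max_{0\le t\le T}\sum_i\bigl(x_i(t)-p_iz-D_i\bigr)^+.$$

Fix $z$ and $t$. Let $s\le t$ be the last time at which $(A_z)$ holds; it holds at time $0$. Let $I=\{i:x_i(s)>p_iz-D_i\}$. By (9) and $(A_z)$ at time $s$, we have $x_i(t)\ge x_i(s)$ for $i\notin I$, and $x_i(t)\ge x_i(s)-2D_i$ for $i\in I$. The changes sum to zero, so

$$\sum_i\bigl(x_i(t)-p_iz-D_i\bigr)^+\le\sum_i\bigl(x_i(t)-x_i(s)\bigr)^+\le2\sum_{i\in I}D_i.$$

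If $i\in I$ and $p_iz\ge20D_i$, then $x_i(s)-p_iz/2-D_i\ge8D_i$. These consumers therefore contribute at most $G(z/2)/4$ to the right side. Hence

$$G(z)\le\tfrac14G(z/2)+2\sum_iD_i\mathbf 1\{p_iz<20D_i\}.$$

Integrate over $[0,T]$ and use $\int_0^TG(z/2)\,dz\le2\int_0^TG(z)\,dz$. This gives

$$\int_0^TG(z)\,dz\le4\sum_iD_i\min\{T,20D_i/p_i\}\le80T\sum_ih_i(D_i).$$

Direct integration shows that $\int_0^T(y-p_iz)^+dz\ge Th_i(y)/2$ for $y\ge0$. Thus $\sum_ih_i((x_i-D_i)^+)\le160\sum_ih_i(D_i)$. Now use $x_i^+\le(x_i-D_i)^++D_i$. □

The logarithm in (1) makes a severely under-selected consumer expensive. The last lemma shows that this is rare.

**Lemma 4.** *(i) $\|t_i^*/t_i\|_2\le C(1+\rho)^5$.*

*(ii) If $\rho\ge1$, then $\mathbb E\log(T/t_i)\le\log(N/K)+C$.*

*Proof.* Note that $t_i\ge1$, since $g_i(0)=\infty$ and $KT\ge N$. Let $1\le v\le u/4$ and suppose that $D(v)<KT/4$. Then $\sum_j\tau_j(v)\le Sv+D(v)<KT/2$, so (A) fails in every round $t>T/2$. Either $i$ is selected in all these rounds, or (B) gives $t_i\ge\tau_i(v)$. By Lemma 1 and Markov's inequality,

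$$\mathbb P\bigl(t_i<\min\{T/2,\tau_i(v)\}\bigr)\le C_r\Bigl(\frac{N\sqrt v}{KT}\Bigr)^r.\tag{10}$$

(i) For $4\le y\le u$ take $v=u/y$ and $r=10$. If $Z_i\le y$, then $\min\{T/2,\tau_i(v)\}\ge t_i^*/y^2$. Hence

$$\mathbb P(t_i^*/t_i>y^2)\le e^{1-y}+C\rho^{10}y^{-5}.$$

For $y>u$ the event is empty, because $t_i^*\le u$. Multiplying by $4y^3$ and integrating gives $\mathbb E(t_i^*/t_i)^2\le C(1+\rho^{10})$.

(ii) For $y\ge2$ take $\sqrt v=KT/(Ny)$. Then $v=u/(\rho y)^2\le u/4$ and $\sqrt v\le\min\{T/2,\tau_i(v)\}$. By (10) with $r=1$, $\mathbb P(KT/(Nt_i)>y)\le C/y$; the event is empty if $v<1$. Integrating against $dy/y$ proves the claim. □

*Proof of Theorem 1.* By Lemma 3(i), $\sum_i|x_i|\le\min\{2KT,4D\}$. By Lemma 1, $\mathbb ED\le CN\sqrt u=CKT\rho$. This proves (5).

By (2), $H=\sum_i\min\{1/t_i^*,1/\sqrt u\}$. The Cauchy–Schwarz inequality gives

$$S\rho\ge H\ge\sum_i\frac1{t_i^*+\sqrt u}\ge\frac{N^2}{KT+N\sqrt u}=\frac{S\rho^2}{1+\rho}.\tag{11}$$

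Suppose $\rho\le1$. Proposition 1 and Lemma 3 give

$$u(J^*-J)\le C\sum_ih_i(D_i)+4\sum_i\frac{t_i^*}{t_i}\Bigl(h_i(D_i)+\frac{p_iD^2}{K^2T}\Bigr).$$

By Lemma 1, $\|h_i(D_i)\|_2\le C\min\{\sqrt u,u/t_i^*\}$ and $\|D^2\|_2\le CN^2u$. Take expectations, using the Cauchy–Schwarz inequality and Lemma 4(i). We get

$$R_C(T)\le CH+\frac{CN^2}{KT}=CH+CS\rho^2.$$

By (11) this proves (7). It also proves (6), since $H\le S\rho\le2S\log(1+\rho)$ and $\rho\le N/K$.

Suppose $\rho>1$. We have $R_C(T)=\sum_i\mu_i\mathbb E\log(t_i^*/t_i)$. By Lemma 4 and Jensen's inequality, each expectation is at most

$$C+\min\{5\log(1+\rho),\ \log(N/K)\}.$$

This proves (6). Then (7) follows, since $H\ge S\rho/2$ by (11). □

**Remark 1.** *The proof uses only that each reduction lies in $[0,1]$ and has conditional mean $\mu_i$ given that consumer's earlier reductions. So Theorem 1 also covers noise whose law changes with time.*

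**Remark 2.** *Bound (7) also holds for the unrelaxed savings $\sum_i\mu_i\sum_{n\le t_i}1/n$. After Euler's constant is subtracted, the $n$th harmonic number lies between $\log n$ and $\log(n+1)$. So the regret against the best integer schedule is at most $R_C(T)+S\log(1+N/(KT))$, and the last term is at most $N/u\le H$.*

### B. Leading Constants

Now fix an instance with $K\mu_i<S$ for all $i$, which is automatic for $K=1$. Let $q_i=\mu_i/S$. Let $\xi_i$ be independent centered Gaussians with variances $\sigma_i^2/\mu_i$, and put $W_i=\xi_i-q_i\sum_j\xi_j$. Define

$$\Gamma_S=\sum_i\mathbb E|W_i|=\sqrt{\frac2\pi}\sum_i\Bigl((1-2q_i)\frac{\sigma_i^2}{\mu_i}+q_i^2\sum_j\frac{\sigma_j^2}{\mu_j}\Bigr)^{1/2},$$

$$\Gamma_C=\sum_i\frac{\mathbb EW_i^2}{2\mu_i}=\frac12\sum_i(1-q_i)\frac{\sigma_i^2}{\mu_i^2}.$$

**Theorem 2.** *As $T\to\infty$, Algorithm 1 satisfies*

$$R_S(T)=(\Gamma_S+o(1))\sqrt{\frac{KT}S},\qquad R_C(T)=(\Gamma_C+o(1))\frac S{KT}.$$

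*Proof.* Let $e_i=M_i(\lfloor\mu_iu\rfloor)/\mu_i$. By the central limit theorem, $(e_i/\sqrt u)_i$ converges in law to $\xi$.

For $v>0$ and $n=\tau_i(v)$ we have $(n-1)^2<v(1+X_i(n))\le n^2$. Dividing by $n$ gives

$$\Bigl|n-\mu_iv-\frac vn\bigl(1+M_i(n)\bigr)\Bigr|\le2.$$

Uniformly over $|v-u|\le u^{3/4}$, Lemma 1 gives $n=\mu_iu+O_P(u^{3/4})$. So $v/n=1/\mu_i+o_P(1)$, and Kolmogorov's maximal inequality gives $M_i(n)=\mu_ie_i+O_P(u^{3/8})$. Therefore

$$\sup_{|v-u|\le u^{3/4}}|\tau_i(v)-\mu_iv-e_i|=o_P(\sqrt u).\tag{12}$$

Fix $\epsilon>0$. For the rounds $T-T^{2/3}<t\le T$ put

$$v_t=\frac1S\Bigl(Kt-\sum_je_j-\epsilon\sqrt u\Bigr).$$

With probability tending to one, all the $v_t$ lie in the range of (12) and satisfy $\sum_j\tau_j(v_t)<Kt$. Then (A) fails at each pair $(t,v_t)$. By (B) and (12), a consumer not selected in such a round has

$$x_i(t)\ge e_i-q_i\sum_je_j-\epsilon\sqrt u-o_P(\sqrt u),\tag{13}$$

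uniformly in $t$.

If $i$ were selected in all these rounds, $x_i$ would grow by at least $(1-p_i)T^{2/3}$. By Lemmas 1 and 3(i), this has probability tending to zero. After the last round in which $i$ is not selected, $x_i$ only increases. So (13) holds at $t=T$ for every $i$.

Both $x_i$ and $e_i-q_i\sum_je_j$ sum to zero over $i$, and $\epsilon$ is arbitrary. Hence they differ by $o_P(\sqrt u)$, and $(x_i/\sqrt u)_i$ converges in law to $W$. Taylor expansion then gives $\phi_i=x_i^2/(2\mu_iu)+o_P(1)$.

By Lemmas 1 and 3(i), $x_i/\sqrt u$ is bounded in every $L^r$. By (4), $\phi_i\le(1+t_i^*/t_i)x_i^2/t_i^*$, which is bounded in $L^{3/2}$ by Lemma 4(i) and Hölder's inequality. Both sequences are thus uniformly integrable, and their expectations converge. □

### C. Saturated Consumers

For $K>1$ an instance need not be proportional. The rates in $T$ still hold.

**Proposition 2.** *For every $K$ and every fixed instance, Algorithm 1 has $R_S(T)=O(\sqrt T)$ and $R_C(T)=O(1/T)$.*

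*Proof.* Constants here may depend on the instance. Let $K'$ be the sum of $p_i$ over the unsaturated consumers. It is a positive integer, and there are $K-K'$ saturated consumers.

Fix a round $t$ and let $\Delta=D(\gamma t)$. For $0\le s<t-\Delta$, alternative (A) with $v=\gamma s$ would give $Kt\le(K-K')t+K's+\Delta<Kt$. So (B) holds. Letting $s\uparrow t-\Delta$, every $i$ not selected in round $t$ has

$$n_i(t)\ge\gamma\mu_it-(1+\gamma)D(\gamma t).\tag{14}$$

This is also true, trivially, if $\Delta\ge t$.

Apply (14) at the last round in which $i$ is not selected, if there is one. In either case $x_i\ge-(1+\gamma)D(u)$. Since $\sum_ix_i=0$, Lemma 1 gives $\|x_i\|_4=O(\sqrt T)$. This proves the first claim.

By (4), $\phi_i\le2x_i^2/t_i^*$ unless $t_i<t_i^*/2$. That event has probability $O(T^{-2})$, and on it $\phi_i\le T^2$ because $t_i\ge1$. Hence $\mathbb E\phi_i=O(1)$.

If a saturated $i$ is not selected in round $t$, then (14) forces $(1+\gamma)D(\gamma t)\ge(\gamma\mu_i-1)t$. By Lemma 1 with $r=4$, this has probability $O(t^{-2})$. So $\mathbb E(T-t_i)=O(1)$, and (3) completes the proof. □

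## V. Lower Bounds

### A. Lower Bounds at Every Horizon

We show that (5) and (6) are tight in $N$, $K$, $T$ and $S$ together. Some restriction on $S$ is needed, since $S=N$ leaves nothing to learn.

**Theorem 3.** *Let $K\le N/2$, $KT\ge N$ and $0<S\le N/4$. Consider any algorithm, which may be randomized and may know $S$ and $T$. Over proportional Bernoulli instances whose means sum to $S$,*

$$\sup R_S(T)\ge c\,KT\min\{1,\rho\},\qquad \sup R_C(T)\ge c\,S\log\bigl(1+\min\{\rho,N/K\}\bigr).$$

*Proof.* Let $\Lambda=\min\{\rho,N/K\}$. We use two families of instances.

*Paired consumers.* This is an application of Assouad's method. Put

$$\delta=\min\Bigl\{\frac S{2N},\frac1{16\sqrt u}\Bigr\},\qquad L=\lfloor N/2\rfloor,\qquad b=\frac{S-2\delta L}{N-L}.$$

Then $2\delta\le b\le1/2$ and $N\delta\ge S\min\{1,\rho\}/16$. For $\omega\in\{-1,1\}^L$ and $j\le L$, set

$$\mu_j=2\delta+\omega_j\delta,\qquad\mu_{L+j}=b-\omega_j\delta.$$

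If $N$ is odd, set $\mu_N=b$. The means sum to $S$. Since $2L\ge N-L\ge K$, each is at most $b+\delta\le S/(N-L)\le S/K$. So the instance is proportional.

Let $\mathcal E_j=\{t_j\le2\delta u,\ t_{L+j}\le2bu\}$. Running the algorithm until one of these limits is exceeded decides the event. So it depends on consumers $j$ and $L+j$ only through their first $\lfloor2\delta u\rfloor$ and $\lfloor2bu\rfloor$ reductions.

For $2\delta\le\beta\le1/2$, the KL divergence between the Bernoulli laws with means $\beta\pm\delta$ is at most $32\delta^2/\beta$. Flipping $\omega_j$ thus changes the law of these reductions by divergence at most $96\delta^2u\le1/2$. Let $\mathbb P_\pm$ be the laws under $\omega_j=\pm1$, with the other signs fixed. Pinsker's inequality gives

$$\mathbb P_+(\mathcal E_j)+\mathbb P_-(\mathcal E_j^c)\ge1/2.$$

Suppose that $\omega_j=1$ and $\mathcal E_j$ occurs, or that $\omega_j=-1$ and it does not. Then some $i\in\{j,L+j\}$ has $|x_i|\ge\max\{\delta u,t_i^*/3\}$, and so $h_i(|x_i|)\ge\delta u/3$. Averaging over $\omega$, some instance has

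$$\mathbb E\sum_ih_i(|x_i|)\ge L\delta u/12.$$

Since $h_i(y)\le y$, this proves the bound on $R_S$. By Proposition 1 it also gives $R_C(T)\ge cS\min\{1,\rho\}$, which is enough when $\Lambda\le100$.

*A few active consumers.* Let $\Lambda>100$, and put

$$k=\lceil N/\Lambda\rceil,\qquad a=S/k,\qquad m=\lfloor8KT/N\rfloor\ge8.$$

Then $K\le k\le2N/\Lambda$ and $am\le8\Lambda/\rho^2<1/4$. Choose a uniformly random set of $k$ *active* consumers with mean $a$. For now, give the others mean $0$.

Reveal the first $m$ reductions of every consumer in advance, and call a consumer *silent* if they are all zero. The expected number of non-silent consumers is at most $kam\le k/4$.

Say that a consumer is *opened* when it is selected for the $(m+1)$th time. At that moment reveal whether it is active, together with all its reductions. Openings within a round are handled one at a time. The algorithm's choices depend only on the revealed data and its own randomness. It opens at most $KT/(m+1)\le N/8$ consumers.

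Given the revealed data, the unidentified active consumers form a uniformly random subset of the silent unopened consumers. There are at least $N-k-N/8\ge N/2$ of the latter. So each newly opened silent consumer is active with conditional probability at most $2k/N$. In expectation, at most $k/4$ silent active consumers are opened.

Hence, in expectation, at least $k/2$ active consumers have $t_i\le m$. Each has $t_i^*/t_i\ge N/(8k)\ge\Lambda/16$, and so $\phi_i/u\ge a(\log(\Lambda/16)-1)$. Their expected contribution to $u^{-1}\sum_i\phi_i$ is at least

$$\frac S2\Bigl(\log\frac\Lambda{16}-1\Bigr)\ge cS\log(1+\Lambda).$$

Finally, move a small amount of mean evenly from the active consumers to the others. All means become positive, their sum stays $S$, and the instance stays proportional. The probabilities of the events $\{t_i\le m\}$ and the values $t_i^*$ are continuous in the means. So the bound survives with a smaller $c$. The remaining terms $\phi_i$ are nonnegative. □

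### B. Optimality of the Leading Constants

Fix an instance as in Section IV-B, and let $u=KT/S$ refer to this instance. Let $\mathcal V_T$ consist of the instances obtained by exponentially tilting each reduction law so that its mean moves by at most $T^{-1/3}$. For large $T$ these are proportional.

**Theorem 4.** *Every algorithm, even one that knows $T$ and the fixed instance, satisfies*

$$\liminf_{T\to\infty}\ \sup_{\mathcal V_T}\frac{R_S(T)}{\sqrt u}\ge\Gamma_S,\qquad\liminf_{T\to\infty}\ \sup_{\mathcal V_T}\,uR_C(T)\ge\Gamma_C.$$

*Proof.* We use the Hájek–Le Cam minimax theorem in the following form [18, Theorem 3.11.5]. Let a sequence of experiments, indexed by a local parameter $\zeta\in\mathbb R^d$, be locally asymptotically normal with nonsingular information matrix $\mathcal I$. Let $A$ be a matrix. Let $\ell\ge0$ be continuous and symmetric, with convex sublevel sets. Then any estimators $Y_T$ satisfy

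$$\sup_{F\text{ finite}}\ \liminf_T\ \max_{\zeta\in F}\ \mathbb E_\zeta\,\ell(Y_T-A\zeta)\ge\mathbb E\,\ell(A\xi'),\qquad\xi'\sim\mathcal N(0,\mathcal I^{-1}).$$

Tilt the means to $\mu+\zeta/\sqrt u$, keeping $\zeta_i=0$ when $\sigma_i=0$. For fixed $\zeta$ this instance is eventually in $\mathcal V_T$. Its optimal allocation is $u\mu+\sqrt u\,A\zeta+O(1)$, where $(A\zeta)_i=\zeta_i-q_i\sum_j\zeta_j$.

Fix $\eta,B>0$. Consider the experiment that observes the first $\lceil(1+\eta)\mu_iu\rceil$ reductions of each consumer $i$, together with the algorithm's random seed. A tilted family parametrized by its mean has Fisher information $1/\sigma_i^2$ at $\mu_i$. So this experiment is locally asymptotically normal, with information $(1+\eta)\operatorname{diag}(\mu_i/\sigma_i^2)$ on the free coordinates.

Run the algorithm on these data. If it finishes, put $Y_T=((t_i-\mu_iu)/\sqrt u)_i$. If it asks for more data, put $Y_T=0$.

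Let $\ell_S(y)=\sum_i|y_i|$ and $\ell_C(y)=\sum_iy_i^2/(2\mu_i)$. Under the tilted instance, on every sample path,

$$\frac1{\sqrt u}\sum_i|x_i|\ge\min\{B,\ell_S(Y_T-A\zeta)\}-o(1),$$

$$u(J^*-J)\ge\min\{B,\ell_C(Y_T-A\zeta)\}-o(1),$$

where the $o(1)$ terms are deterministic. If the run finishes, these follow from the expansion of the optimal allocation and the middle inequality of (4). Otherwise some $t_i$ exceeds $(1+\eta)\mu_iu$, and both left sides exceed $B$ for large $T$.

Apply the minimax theorem to $\min\{B,\ell\}$ for $\ell=\ell_S$ and $\ell=\ell_C$. The corresponding limit inferior is at least $\mathbb E\min\{B,\ell(W/\sqrt{1+\eta})\}$. Let $\eta\downarrow0$ and $B\uparrow\infty$. □

## VI. Conclusion

For the inverse linear fatigue model of [1], one index rule attains the minimax order of both the share regret and the cost regret, as well as their optimal leading constants. With one selection per round, the upper bounds hold on every instance.

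With several selections per round and saturated consumers, we proved the rates $O(\sqrt T)$ and $O(1/T)$ but did not determine the optimal dependence on the other parameters. That case, and other discount functions, remain open.

## References

[1] D. Kalathil and R. Rajagopal, "Online learning for demand response," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2015.

[2] Q. Berthet and V. Perchet, "Fast rates for bandit optimization with upper-confidence Frank-Wolfe," in *Advances in Neural Information Processing Systems*, 2017.

[3] L. Wang, Y. Bai, W. Sun, and T. Joachims, "Fairness of exposure in stochastic bandits," in *Proc. International Conference on Machine Learning*, 2021.

[4] Z. Chen, K. Cai, Z. Chen, J. Zhang, and J. C. S. Lui, "Merit-based fair combinatorial semi-bandit with unrestricted feedback delays," arXiv:2407.15439, 2024.

[5] A. Antos, V. Grover, and C. Szepesvári, "Active learning in heteroscedastic noise," *Theoretical Computer Science*, vol. 411, pp. 2712–2728, 2010.

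[6] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer, "Upper-confidence-bound algorithms for active learning in multi-armed bandits," in *Algorithmic Learning Theory*, 2011.

[7] A. Aznag, R. Cummings, and A. N. Elmachtoub, "A complexity measure for active learning in multi-group mean estimation," arXiv:2606.14690, 2026.

[8] D. Bouneffouf and R. Féraud, "Multi-armed bandit problem with known trend," *Neurocomputing*, vol. 205, pp. 16–21, 2016.

[9] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko, "Rotting bandits are no harder than stochastic ones," in *Proc. AISTATS*, 2019.

[10] F. Hu, W. F. Rosenberger, and L.-X. Zhang, "Asymptotically best response-adaptive randomization procedures," *Journal of Statistical Planning and Inference*, vol. 136, pp. 1911–1922, 2006.

[11] F. Hu, L.-X. Zhang, and X. He, "Efficient randomized-adaptive designs," *Annals of Statistics*, vol. 37, pp. 2543–2560, 2009.

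[12] L.-X. Zhang, "Efficient doubly adaptive biased coin designs for multiple treatments," arXiv:2607.17176, 2026.

[13] R. Yagouti, R. Degenne, and E. Kaufmann, "On response-adaptive targeting strategies for multi-treatment experiments," arXiv:2606.17777, 2026.

[14] R. Weber, "On the Gittins index for multiarmed bandits," *Annals of Applied Probability*, vol. 2, pp. 1024–1033, 1992.

[15] D. L. Burkholder and R. F. Gundy, "Extrapolation and interpolation of quasi-linear operators on martingales," *Acta Mathematica*, vol. 124, pp. 249–304, 1970.

[16] W. Kuszmaul, "Achieving optimal backlog in the vanilla multi-processor cup game," arXiv:1910.13533, 2019.

[17] K. Jasińska, J. Kuszmaul, and G. Lee, "The semi-oblivious cup game: an imperfect information setting," arXiv:2602.18610, 2026.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
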